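# The Direction of Approach of a Topkis-Veinott Method to Fritz John Points That Are Not KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variant of the Topkis-Veinott method due to Birge, Qi and Wei was designed to avoid zigzagging and to reach Fritz John (FJ) points that have no Karush-Kuhn-Tucker (KKT) multiplier. We show that it approaches such points along a fixed direction. We assume that the problem is real analytic, that the matrix and weights of the subproblem are eventually fixed, that the weights satisfy the known unit step condition, and that the iteration sequence is infinite and bounded. The sequence then converges to an FJ point. If this point is not a KKT point, we prove that the secants converge and have finite length, and that the length of the remaining path is asymptotic to the distance from the limit. This is the assertion of Thom's gradient conjecture for a discrete constrained method whose multiplier estimates diverge. At such a limit, we also show that the distances are not summable and that they follow a power of the objective gap on a logarithmic scale. No second-order or isolatedness condition is used. The direction of approach to KKT points is not treated.

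**Key Words.** Feasible directions, Fritz John point, zigzagging, gradient conjecture, Łojasiewicz inequality.

**AMS subject classification.** 90C30, 65K05, 32B20.

## 1. Introduction

We study the problem
$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le0,\ i\in I\},\tag{1.1}$$
where $I=\{1,\dots,m\}$. Put $I^0=I\cup\{0\}$. A point $x\in X$ is an *FJ point* if some $u\ge0$ with $\sum_{i\in I^0}u_i=1$ satisfies
$$\sum_{i\in I^0}u_i\nabla f_i(x)=0,\qquad u_if_i(x)=0\quad(i\in I).\tag{1.2}$$
It is a *KKT point* if $u$ can be chosen with $u_0>0$.

The method of Topkis and Veinott [12] finds FJ points without any constraint qualification, but its linear subproblem makes the iterates zigzag. Birge, Qi and Wei [2] replaced that subproblem by a weighted quadratic program, related to the one of Pironneau and Polak [11]. Their motivating examples are problems whose solution is not a KKT point. They proved convergence of the whole sequence $\{x^k\}$ to an FJ point $x^*$ under a second-order condition. Their analysis leaves open whether the zigzagging is actually gone. We ask two questions about this.

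(I) Do the secants $(x^k-x^*)/\|x^k-x^*\|$ converge?

(II) Is the length of the remaining path asymptotic to $\|x^k-x^*\|$?

For the gradient flow of an analytic function, (I) is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [8]. Do, Jentzen and Kuckuck [5] recently extended that theorem to all o-minimal structures, and a non-oscillation theorem appears in [13]. These results concern continuous gradient trajectories of one fixed potential. Directional convergence of gradient descent near strong minimizers is studied in [1]. For nonlinear constraints, Bolte and Pauwels [3] proved convergence of the iterates of several SQP-type methods on tame problems, under qualification conditions of Mangasarian-Fromovitz type. Without such conditions, the recent feasible direction method of [9] is shown to have a connected limit set of FJ points. We know of no result on (I) or (II) at a limit that has no multiplier.

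We answer both questions affirmatively at every such limit, for analytic data, bounded iterates, and fixed parameters satisfying the unit step condition of [2] (Theorem 6.1). The difficulty is that the multiplier of the objective tends to zero, so the steps do not follow the gradient of $f_0$ or of a fixed Lagrangian. We divide $x^k-x^*$ by a power of the objective gap and use the logarithm of the gap as time. The constraint slack then supplies an energy for which the rescaled path is a gradient curve, up to small errors.

Section 2 recalls the algorithm. Section 3 proves convergence, with a power estimate needed later. Section 4 proves a secant theorem for perturbed gradient curves. It adapts the characteristic exponents and the control function of [8]. Section 5 constructs the rescaled path, and Section 6 proves the main theorem.

The norm is Euclidean. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

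## 2. The algorithm

**Algorithm 1** ([2]). Choose $\sigma,\rho\in(0,1)$ and $x^1\in X$, and set $k=1$.

*Step 1.* Choose weights $c_i^k>0$ and a symmetric positive definite matrix $H_k$. Let $(d^k,v_k)$ solve
$$\begin{array}{ll}\min& v+\frac12d^TH_kd\\ \text{s.t.}&\nabla f_0(x^k)^Td\le c_0^kv,\\ &f_i(x^k)+\nabla f_i(x^k)^Td\le c_i^kv,\quad i\in I.\end{array}\tag{2.1}$$

*Step 2.* If $v_k=0$, stop; $x^k$ is an FJ point.

*Step 3.* Take the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $x^k+td^k\in X$ and $f_0(x^k+td^k)-f_0(x^k)\le\sigma t\nabla f_0(x^k)^Td^k$. Set $x^{k+1}=x^k+td^k$, increase $k$, and go to Step 1.

The following assumptions are in force throughout.

**(A1)** The functions $f_i$ are real analytic, and $\{x^k\}$ is infinite and bounded.

**(A2)** For large $k$, $H_k=H$ and $c_i^k=c_i$.

**(A3)** Each $\nabla f_i$ is $L_i$-Lipschitz on an open convex set containing $x^k$ and $x^k+d^k$ for large $k$. With $C_2$ the least eigenvalue of $H$,
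$$c_0\ge\frac{2L_0}{C_2(1-\sigma)},\qquad c_i\ge\frac{2L_i}{C_2}\quad(i\in I).$$

These are the inequalities of [2, Theorem 5.1]. Since $\|d^k\|\le\|\nabla f_0(x^k)\|/(c_0C_2)$, they hold for all sufficiently large weights when $\{x\in X\mid f_0(x)\le f_0(x^1)\}$ is bounded.

Replace $f_i$ by $f_i(H^{-1/2}\,\cdot)/c_i$ and discard finitely many iterates. We may then assume that $H$ is the identity, $c_i=1$, $L_i\le1/2$ and $L_0\le(1-\sigma)/2$. Put $\varepsilon_k=-v_k>0$. A multiplier $u^k\ge0$ of (2.1) satisfies
$$\sum_{i\in I^0}u_i^k=1,\qquad d^k=-\sum_{i\in I^0}u_i^k\nabla f_i(x^k),\qquad \varepsilon_k=\|d^k\|^2+\sum_{i\in I}u_i^k|f_i(x^k)|.\tag{2.2}$$

**Proposition 2.1.** *Let $b_{k+1}=\varepsilon_k-\frac14\|d^k\|^2\in[\frac34\varepsilon_k,\varepsilon_k]$. Then $x^{k+1}=x^k+d^k$ and, for $k\ge2$,*
$$f_0(x^k)-f_0(x^{k+1})\ge b_{k+1}\ge\tfrac34\|d^k\|^2+(1-u_0^k)b_k.\tag{2.3}$$

**Proof.** The first-order Taylor remainders along $d^k$ are at most $\|d^k\|^2/4$ in absolute value, with an extra factor $1-\sigma$ for $f_0$. Since $\nabla f_0(x^k)^Td^k\le-\varepsilon_k\le-\|d^k\|^2$, the unit step is accepted, the first inequality holds, and $f_i(x^{k+1})\le-b_{k+1}$ for $i\in I$. Using the last bound at the previous index in (2.2) gives the second inequality. Q.E.D.

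## 3. Global convergence

"Definable" refers to the real field expanded by restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [10]. The $f_i$ are definable on closed balls, and the logarithm is definable on compact subsets of $(0,\infty)$. We use definable choice, cell decomposition, and the following facts [6, 10].

- A definable function $g$ on $(0,1)$ either vanishes near $0$, or satisfies $g(t)\sim at^l$ and $tg'(t)/g(t)\to l$ as $t\to0$, with $a\ne0$. In particular $|tg'|\le C|g|$ near $0$, and $tg'\to0$ if $g$ is bounded.
- The members of a definable family of functions of one variable are $C^1$ and monotone on a uniformly bounded number of pieces. Thus the curves $y$ in a definable family satisfy $\int\|y'\|\le C\sup\|y\|$.

A differential identity *holds on* a definable set if it holds along each definable curve in the set, except at finitely many parameter values. This is a form of the chain rule property in [4].

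**Lemma 3.1.** *(i) Suppose that, for each large $A$, a definable property $P(A,t)$ holds for all sufficiently small $t>0$. Then, for every sufficiently small $\delta>0$, $P(t^{-\delta},t)$ holds for small $t$.*

*(ii) For a definable family of functions $g$ on $[0,1]$ and any $a>0$, there is $C$ such that each member satisfies $|g'|\le C|g|$ outside a set of measure at most $a$.*

**Proof.** (i) The threshold for $t$ can be chosen as a positive definable function of $A$. It therefore exceeds a fixed negative power of $A$.

(ii) Otherwise, for every $C$, some member is $C^1$, nonzero, and satisfies $|g'|>C|g|$ on a closed interval of a fixed length $a'>0$. Choose the member and the interval definably in $C$. The larger ratio of its endpoint values is definable in $C$ and at least $\exp(a'C)$. This contradicts polynomial boundedness. Q.E.D.

**Lemma 3.2.** *Let $t\in(0,1)$, $\mu,a_i,g_i$ be definable functions, and $y,\zeta$ definable vector functions, on a set on which*
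$$\zeta^Tdy+\mu\frac{dt}t=\sum_ia_i\,dg_i.\tag{3.1}$$
*Put $G=\sum_i|a_ig_i|$.*

*(i) For small $t$, $|\mu|\le C(\sum_j|\zeta_jy_j|+G)$.*

*(ii) Suppose $G\le Ct^{\delta_0}$ with $\delta_0>0$. Let $\Lambda$ be the definable set of finite limit points of $(y,\zeta)$ as $t\to0$. Then $\zeta^Tdy=0$ holds on $\Lambda$. Moreover, there is $\delta>0$ such that, if $t$ is small and $\|y\|,\|\zeta\|\le t^{-\delta}$, then*
$$|\mu|\le t^\delta,\qquad \operatorname{dist}((y,\zeta),\Lambda)\le t^\delta.$$

**Proof.** If (i) fails, there is a definable curve, parametrized by $t\to0$, along which it eventually fails for every $C$. On that curve $|ty_j'|\le C|y_j|$ and $|tg_i'|\le C|g_i|$, which contradicts (3.1).

For (ii), fix $A$ and restrict to $\|y\|,\|\zeta\|\le A$. Along every definable curve with $t\to0$ we have $ty'\to0$ and $t\sum a_ig_i'\to0$. Hence $\mu\to0$ uniformly. By compactness, the distance to $\Lambda$ also tends to zero uniformly. Both quantities are thus eventually at most $1/A$, and Lemma 3.1(i) gives $\delta$.

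Finally, let $(\bar y,\bar\zeta):[0,1]\to\Lambda$ be a definable $C^1$ curve. Choose a definable family of curves in the original set on which $(t,y,\zeta)\to(0,\bar y,\bar\zeta)$ uniformly. Then $\int\|y'-\bar y'\|\to0$. By Lemma 3.1(ii), $\mu t'/t$ and $\sum a_ig_i'$ tend to zero in measure. Hence $\bar\zeta^T\bar y'=0$. Q.E.D.

Let $f^*=\lim f_0(x^k)$ and $r_k=f_0(x^k)-f^*>0$. The next proof uses the logarithm of the slack as a potential, in the spirit of the method of centres [7].

**Theorem 3.1.** *Under (A1)-(A3), there is $\alpha\in(0,1/8]$ such that*
$$\sum_{j\ge k}\|d^j\|\le Cr_k^\alpha.\tag{3.2}$$
*In particular, $\{x^k\}$ converges, and its limit $x^*$ is an FJ point.*

**Proof.** For $x$ in a closed ball and $u$ in the unit simplex, put $r=f_0(x)-f^*$ and $\xi=\sum_{I^0}u_i\nabla f_i(x)$. Then $\xi^Tdx-u_0\,dr=\sum_Iu_i\,df_i$. Restrict to $0<r<1$, divide by $\|\xi\|+r^{-1/2}\sum_Iu_i|f_i|$ where this is positive, and apply Lemma 3.2(ii) with $t=r$. We obtain $\alpha\in(0,1/8]$ such that, for large $k$,
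$$u_0^k\le r_k^{2\alpha-1}\|d^k\|+r_k^{-3/2}\varepsilon_k\le\frac{\|d^k\|^2}{8\varepsilon_k}+3r_k^{4\alpha-2}\varepsilon_k.\tag{3.3}$$
We claim that, for large $k$,
$$\log\frac{b_{k+1}}{b_k}\ge\frac{\|d^k\|^2}{2\varepsilon_k}-r_k^{2\alpha-2}\varepsilon_k.\tag{3.4}$$
If $u_0^k\le1/2$, then (2.3) gives $b_k\le2b_{k+1}$. The left side is then at least $1-b_k/b_{k+1}\ge\frac34\|d^k\|^2/\varepsilon_k-2u_0^k$, and (3.3) applies. If $u_0^k>1/2$, then (3.3) gives $\varepsilon_k\ge r_k^{2-4\alpha}/8$. The left side is then at least $2\log r_k$, and the right side is at most $1/2-r_k^{-2\alpha}/8$. This proves (3.4).

Since $\varepsilon_k\le\frac43(r_k-r_{k+1})$, summing (3.4) gives $\log(1/b_k)\le Cr_k^{2\alpha-1}$. So $P_k=r_k^{1-\alpha}\log(1/b_k)$ lies in $[0,Cr_k^\alpha]$ for large $k$. By (3.4),
$$\|d^k\|\le\frac{r_k^{1-\alpha}\|d^k\|^2}{2\varepsilon_k}+\frac{r_k^{\alpha-1}\varepsilon_k}2\le P_k-P_{k+1}+\frac2\alpha(r_k^\alpha-r_{k+1}^\alpha).$$
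Summation proves (3.2). As $\varepsilon_k\to0$, every limit point of $\{u^k\}$ satisfies (1.2) at $x^*$. Q.E.D.

## 4. Secants of perturbed gradient curves

Call a definable set $\Lambda$ of triples $(w,E,\zeta)\in\Re^n\times\Re\times\Re^n$ a *gradient set* if $dE=\zeta^Tdw$ holds on it. The next lemma gives versions of the Bochnak-Łojasiewicz inequality, the Łojasiewicz inequality, and [8, Proposition 4.2].

**Lemma 4.1.** *On a gradient set the following statements hold.*

*(i) $\|w\|\|\zeta\|\ge c|E|$ when $|E|$ is sufficiently small or large.*

*(ii) For some $\beta\in(0,1/2]$, $(1+\|w\|)^2\|\zeta\|\ge c|E|^{1-\beta}$ when $|E|$ is sufficiently small.*

*(iii) For each $K$ there are finitely many exponents $l_j$ with the following property. If $\|w\|\|\zeta\|\le K|E|$, and $|E|>0$ is sufficiently small or large, then $\|w\|\asymp|E|^{l_j}$ for some $j$.*

**Proof.** Part (i) is Lemma 3.2(i) with $t=|E|^{\pm1}$.

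For (ii), put $y=w/(1+\|w\|)$. Then $dE=\hat\zeta^Tdy$ with $\|\hat\zeta\|\le(1+\|w\|)^2\|\zeta\|$. Divide by $\|\hat\zeta\|+|E|$ and use Lemma 3.2(ii) with $t=|E|$.

For (iii), let $Z_\varrho$, $\varrho>0$, be the set of nonzero values of $E$ at points with $\|w\|=\varrho$ and $\varrho\|\zeta\|\le K|E|$. Choose such a point $w(E)$ definably in $(\varrho,E)$. On an interval in $Z_\varrho$ we have $1/|E|\le K\|w'(E)\|/\varrho$. So $\log|E|$ varies by at most a constant on each component of $Z_\varrho$, uniformly in $\varrho$. The pairs $(\varrho,E)$ with $E$ the midpoint of a component form a definable set of dimension at most one. For small or large $|E|$, this set is a finite union of graphs $\varrho\sim a_j|E|^{l_j}$. The case $w=0$ is excluded by (i). Q.E.D.

Below, $w'_\parallel$ and $w'_\perp$ are the components of $w'$ parallel and orthogonal to $w$.

**Theorem 4.1.** *Let $\Lambda$ be a gradient set and $\psi(s)=\exp(-\delta s)$ with $\delta>0$. Let $w(s)\in\Re^n\setminus\{0\}$ and $E(s)\in\Re$ be locally Lipschitz for large $s$, with*
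$$\limsup_{s\to\infty}\frac{\log\|w\|}s=0,\qquad\lim_{s\to\infty}\frac{\log(1+|E|)}s=0.\tag{4.1}$$
*Suppose that at almost every $s$ one of the following holds.*

*(F) $E'\le-c(\|w'\|^2+|E|)$.*

*(S) There are $\Gamma\ge0$ and $(\tilde w,\tilde E,\tilde\zeta)\in\Lambda$ such that*
$$\|\tilde w-w\|+\|\tilde\zeta+w'\|\le\psi,\qquad|\tilde E-E|\le\Gamma+\psi,\tag{4.2}$$
$$E'\le-c(\|w'\|^2+\Gamma)+\psi,\tag{4.3}$$
*and, if $\|w'\|\le c\|w\|$,*
$$E'\le-\|w'_\parallel\|^2-\tfrac12\|w'_\perp\|^2+C\min\{\|w\|,\|w\|^{-1}\}\|w'\|^2+\psi.\tag{4.4}$$

*Then $w/\|w\|$ has finite length, $\|w\|$ has a limit in $[0,\infty]$, and*
$$\int_s^{s+1}\|w'\|/\|w\|\to0.\tag{4.5}$$

**Proof.** *Step 1: a monotone energy.* The function $E+\psi/\delta$ is nonincreasing. After a translation, which eventually preserves (F), either $E\to0$ or $E\to-\infty$. Put $V=E+\psi^{1/4}$ and $D=-V'$. For large $s$, $V$ has constant sign and
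$$|V|\ge\tfrac12\psi^{1/4},\qquad D\ge c(\|w'\|^2+\psi^{1/4}).$$
In case (F), $D\ge c|V|$. In case (S), $|\tilde E-V|\le CD$ and $\|\tilde\zeta\|\le C\sqrt D$.

Let $\vartheta=|\log|V||$. It increases to infinity, with $\vartheta'=D/|V|$. Put $S=\|w\|\sqrt D/|V|$. Then
$$\|w'\|/\|w\|\le C\vartheta'/S.\tag{4.6}$$
Call $s$ *slow* if $D\le c_*|V|$, where the constant $c_*>0$ is so small that (S) holds and $\tilde E/V\in[1/2,2]$ at slow times. At all other times,
$$S\ge c\|w\|/|V|^{1/2}.\tag{4.7}$$
At slow times with $\|w\|\ge|V|^{1/2}$, we have $\|\tilde w\|\asymp\|w\|$ and $\|\tilde w\|\|\tilde\zeta\|\le CS|\tilde E|$.

*Step 2: the size of $w$.* Put $a=\beta/3$, with $\beta$ from Lemma 4.1(ii). If $V\to0$, that lemma and (4.7) give, for large $s$,
$$S\ge V^{-a}\quad\text{whenever }V^a\le\|w\|\le V^{-a}.\tag{4.8}$$
Choose $K$ so that $S\ge K$ implies $\|w'\|/\|w\|\le a\vartheta'/2$. By Lemma 4.1(iii) and (4.7), there is $M\ge1$ such that $S\ge K$ in the region $\|w\|\ge M|V|^{1/2}$, except in finitely many strips $\|w\|\asymp|V|^l$. We enlarge $M$, discard the strips that eventually lie outside this region, and use (4.8). Each remaining strip then has $|l|\ge a$, and $\|w\|^2/|V|\to\infty$ along it.

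Consider the curve $(\vartheta,\log\|w\|)$. Near the boundary lines of the slightly widened strips, and near the line $\|w\|=2M|V|^{1/2}$, its slope is at most $a/2$ in absolute value. Each of these lines can therefore be crossed in only one direction. One of three cases holds for all large $s$.

(a) $\|w\|\le2M|V|^{1/2}$. Lemma 4.1(i) gives $D\ge c|V|$ at slow times as well. Thus $\vartheta\ge cs$, and either $w$ decays or $|E|$ grows exponentially. This contradicts (4.1).

(b) $\|w\|\ge2M|V|^{1/2}$ and the curve avoids the strips. Then $|\log\|w\||\le a\vartheta/2+C$, which forces $V\to0$. By (4.6) and (4.8), $\int^\infty\|w'\|/\|w\|<\infty$, and all conclusions follow.

(c) The curve stays in one strip. Then $\|w\|$ tends to $0$ or $\infty$. By the Cauchy-Schwarz inequality,
$$\int_s^{s+1}\|w'\|\le C\max_{[s,s+1]}|V|^{1/2}=o\Big(\max_{[s,s+1]}\|w\|\Big),$$
which gives (4.5). It remains to bound the length of $w/\|w\|$ in this case.

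*Step 3: a control function.* Put $t=\exp(-\vartheta)$, $\varsigma=\operatorname{sign}V$, and
$$y=\frac w{|V|^l},\qquad z=-\frac{|V|^lw'}V,\qquad P(y)=-\frac\varsigma l\log\|y\|.$$
Then $\|y\|\asymp1$, $\|z\|\le CS$, $\psi\le Ct^4$ and $|V|/\|w\|^2\asymp t^{|2l-1|}$, where $l\neq0,1/2$. Along the curve,
$$P'=-\vartheta'-\frac\varsigma l\,\frac{w^Tw'}{\|w\|^2}.\tag{4.9}$$

Define $y,z$ on $\Lambda$ by the same formulas, with $E,\zeta$ in place of $V,-w'$. There $z^Tdy+(lz^Ty-1)\,dE/E=0$. Apply Lemma 3.2(ii), with $y$ in a fixed compact annulus. We obtain a limit set $\Lambda_1$ on which $z^Tdy=0$ and $lz^Ty=1$. Hence $dP=\varsigma z_\perp^Tdy$ on $\Lambda_1$, where $z_\perp$ is the component orthogonal to $y$.

Fix $a'>0$ small compared with $|2l-1|$, with $1$, and with the exponent supplied by that lemma. At times with $S>t^{-a'}$, (4.6) shows that $P'\le0$, and that these times contribute a finite length to $w/\|w\|$.

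Now let $S\le t^{-a'}$. Then $D/|V|=S^2|V|/\|w\|^2$ is bounded by a positive power of $t$. So the time is slow, (4.4) applies, and $\tilde E/V=1+O(D/|V|)$. By (4.2) and Lemma 3.2(ii), there is $\delta_1\in(0,\min\{1,|l|\})$ such that $lz^Ty=1+O(t^{\delta_1})$, and such that $y$ and $z_\perp$ are within $O(t^{\delta_1})$ of their values at a point of $\Lambda_1$. In particular $S\ge c$, and $w^Tw'=-(V/l)(1+O(t^{\delta_1}))$. By (4.9) and (4.4),
$$P'=\frac{-D+(1+O(t^{\delta_1}))\|w'_\parallel\|^2}{|V|}\le-\frac{\|w'_\perp\|^2}{2|V|}+Ct^{\delta_1}\vartheta'.$$

The bounded function $P$ therefore has a limit $P_\infty$. For large $C_1$, the function $W=P-P_\infty+C_1t^{\delta_1}$ is positive and decreases to zero. At the times under consideration, the last display and Lemma 4.1(ii), applied on $\Lambda_1$, give $\beta_1\in(0,1/2]$ and $\delta_2>0$ with
$$-W'\ge c\|z_\perp\|\frac{\|w'_\perp\|}{\|w\|},\qquad W^{1-\beta_1}\le C(\|z_\perp\|+t^{\delta_2}).$$
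If $\|z_\perp\|\ge t^{\delta_2}$, then $\|w'_\perp\|/\|w\|\le-C(W^{\beta_1})'$. Otherwise $\|w'_\perp\|\le Ct^{\delta_2}\|w'\|$, because $\|z\|\ge c$, and (4.6) gives $\|w'_\perp\|/\|w\|\le Ct^{\delta_2}\vartheta'$. Both bounds are integrable. Q.E.D.

## 5. Local structure at a limit that is not a KKT point

From now on, $x^*$ is not a KKT point. We translate so that $x^*=0$ and $f^*=0$, and we consider only large $k$. Constraints inactive at $0$ are then inactive in (2.1), and we delete them. Put
$$\lambda_i^k=\frac{u_i^k}{1-u_0^k}\quad(i\in I^0),\qquad\tau_k=\lambda_0^k,\qquad f_\lambda=\sum_{i\in I}\lambda_if_i.$$

**Lemma 5.1.** *(i) $u_0^k\le C\|x^k\|$, $\|d^k\|\le0.81\|x^k\|$ and $\varepsilon_k\le\|x^k\|^2$.*

*(ii) $\varepsilon_{k+1}\asymp\varepsilon_k$, $\tau_k\le Cr_{k+1}^\alpha$ and $\varepsilon_k\le Cr_{k+1}^{1+\alpha}$.*

*(iii) There are $\bar\lambda_i^k\in[0,\lambda_i^k]$, $i\in I$, with $\nabla f_{\bar\lambda^k}(0)=0$ and $\lambda_i^k-\bar\lambda_i^k\le C\|x^k\|$.*

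**Proof.** (i) An FJ multiplier $\bar u$ at $0$ has $\bar u_0=0$, so $f_{\bar u}$ and its gradient vanish at $0$. Combining the constraints of (2.1) with weights $\bar u$ gives
$$\|d^k\|^2\le\varepsilon_k\le\tfrac14\|x^k\|^2+\tfrac12\|x^k\|\|d^k\|.$$
This proves the last two bounds. By (2.2), $\|\sum_{I^0}u_i^k\nabla f_i(0)\|\le C\|x^k\|$. The vector $-\nabla f_0(0)$ has positive distance from the cone generated by the $\nabla f_i(0)$, $i\in I$, and the first bound follows.

(ii) By (i) and (3.2), $\|x^k\|\asymp\|x^{k+1}\|\le Cr_{k+1}^\alpha$. This bounds $\tau_k$. Next, (2.3) gives $\varepsilon_{k+1}\ge c\varepsilon_k$ and
$$r_{k+1}\ge\sum_{j\ge k+2}b_j\ge b_{k+1}\sum_{j\ge1}(1-Cr_{k+1}^\alpha)^j\ge c\varepsilon_kr_{k+1}^{-\alpha}.$$
Combining the constraints of subproblem $k+1$ with weights $u^k$ gives $\varepsilon_{k+1}\le\frac54\varepsilon_k+\frac32\|d^k\|\|d^{k+1}\|$. Hence $\varepsilon_{k+1}\le C\varepsilon_k$.

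(iii) Minimize $\sum_I\lambda_i$ subject to $0\le\lambda_i\le\lambda_i^k$ and $\nabla f_\lambda(0)=\nabla f_{\lambda^k}(0)$. The gradients in the support of a minimizer $\lambda$ are positively linearly independent. There are finitely many supports, so $\|\lambda\|\le C\|\nabla f_{\lambda^k}(0)\|\le C\|x^k\|$. Take $\bar\lambda_i^k=\lambda_i^k-\lambda_i$. Q.E.D.

**Interpolation.** Let $z_i^k\ge0$ be the slack of constraint $i\in I$ in (2.1), so that $\lambda_i^kz_i^k=0$. Let $R_i^k$ be the first-order Taylor remainder of $f_i$ along $d^k$. Then
$$f_i(x^{k+1})=-\varepsilon_k-z_i^k+R_i^k,\qquad|R_i^k|\le\tfrac14\|d^k\|^2.\tag{5.1}$$
Put $\gamma_{k+1}=\sum_I\lambda_i^{k+1}z_i^k$ and $R_k=\sum_I\lambda_i^{k+1}R_i^k$. Evaluating $-f_{\lambda^k}(x^k)$ by (2.2) and by (5.1) gives
$$(1+\tau_k)(\varepsilon_k-\|d^k\|^2)=\varepsilon_{k-1}+\gamma_k-R_{k-1}.\tag{5.2}$$
In particular $\gamma_k\le C\varepsilon_k$. Set $\chi_k=r_k^{\alpha/2}$ and
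$$\begin{aligned}e_k&=\varepsilon_{k-1}-R_{k-1}+\chi_k(\gamma_k-\|d^{k-1}\|^2),\\ G_k&=(1-\chi_k)\gamma_k+\chi_k\|d^{k-1}\|^2+\chi_{k+1}\gamma_{k+1},\\ D_k&=\|d^k\|^2+G_k.\end{aligned}$$
The terms with $\chi$ allow $D_k$ to control errors that come from adjacent steps. At time $k+\theta$, $0\le\theta\le1$, define
$$x=x^k+\theta d^k,\quad r=(1-\theta)r_k+\theta r_{k+1},\quad e=(1-\theta)e_k+\theta e_{k+1}+\theta(1-\theta)R_k.$$
A dot denotes $d/d\theta$. From (5.2),
$$\dot e=(1+\tau_k-\chi_{k+1})\|d^k\|^2-2\theta R_k+G_k-\tau_k\varepsilon_k\ge0.49D_k-\tau_k\varepsilon_k.\tag{5.3}$$
Equation (5.2) also gives $e_k\le(1+\tau_k)\varepsilon_k$. With Lemma 5.1(ii) we obtain
$$c\varepsilon_k\le e\le(\tfrac54+o(1))\varepsilon_k,\qquad|e-\varepsilon_k|\le C(\tau_k\varepsilon_k+D_k).\tag{5.4}$$
Since $-\dot r\ge\frac34\varepsilon_k$, the ratio $\phi=e/|\dot r|$ is at most $1.7$.

**Rescaling.** On the path, $cr\le\|x\|\le Cr^\alpha$. Define
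$$q=\liminf_{r\to0}\frac{\log\|x\|}{\log r}\in[\alpha,1],\quad s=-\log r,\quad w=\frac x{r^q},\quad B=r^{2q-1},\quad U=er^{q-1}.$$
The first condition in (4.1) holds by the choice of $q$. A prime denotes $d/ds$; at the ends of steps we use one-sided derivatives. Put $\hat d=d^k/U$, $\hat D=D_k/U^2$ and $\hat G=G_k/U^2$. Then
$$w'=\phi\hat d+qw.\tag{5.5}$$

A *state* is any tuple $(x,r,e,\lambda)$ with $\|x\|\le1$, $r,e\in(0,1)$, $\lambda\ge0$, $\lambda_0\le1$ and $\sum_I\lambda_i=1$. For a state, define $s,w,B,U$ as above, and put
$$g_0=f_0(x)-r,\qquad g_i=f_i(x)+e\quad(i\in I),$$
$$\eta=\frac1U\sum_{I^0}\lambda_i\nabla f_i(x),\qquad\hat\tau=\frac{\lambda_0r}{eB},\qquad g=\frac1{eB}\sum_{I^0}\lambda_i|g_i|.$$
By the chain rule, with $ds=-dr/r$, the set of states satisfies
$$\frac{de}{eB}+\eta^Tdw+(\hat\tau-q\eta^Tw)\,ds=\sum_{I^0}\frac{\lambda_i}{eB}\,dg_i.\tag{5.6}$$

During step $k$ we use the state with $\lambda=\lambda^k$. For $i\in I$ with $\lambda_i^k>0$, (5.1) gives $g_i=-(1-\theta)z_i^{k-1}+O(D_k+\|d^{k-1}\|^2)$. Also $g_0=O(\|d^k\|^2)$. Hence $\sum\lambda_i|g_i|\le CD_k/\chi_k$, and on the path
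$$\|\eta\|\le C\|\hat d\|,\qquad g\le Cr^{\alpha/2}\hat D.\tag{5.7}$$

For a positive definable function $\kappa(r)$, put $Y=\log(e/\kappa)$ and $N=r\,d(\log\kappa)/dr$. The function $N$ has a finite limit $N_0$ as $r\to0$. Write $de/e=d\varkappa/\varkappa-N\,ds$ with $\varkappa=e/\kappa$. Applying Lemma 3.2(i) to (5.6), once with the variable $\varkappa$ and once with $\varkappa-1$, gives
$$|\hat\tau-N/B|\le C\big(\|\eta\|\|w\|+g+\min\{1,|Y|\}/B\big).\tag{5.8}$$

Call step $k$ a *centering step* if $100\tau_k\varepsilon_k\le D_k$, and a *tracking step* otherwise. On the path, $Y'=B\phi\dot e/U^2+N$. In a centering step, (5.3) gives
$$Y'\ge0.48B\phi\hat D+N.\tag{5.9}$$
In a tracking step $\tau_k>0$, so $\dot r=-\varepsilon_k+O(\|d^k\|^2)$, and $D_k\le Cr^\alpha\varepsilon_k$. Therefore $\phi$, $e/\varepsilon_k$ and $r_k/r_{k+1}$ are all $1+O(r^\alpha)$, and
$$\frac{Y'-N}B+\hat\tau=\phi\Big[(1+O(r^{\alpha/2}))\|\hat d\|^2-\frac{2\theta R_k}{U^2}+\hat G\Big]\ge0.4\hat D.\tag{5.10}$$
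By (5.7) and (5.8), a tracking step thus satisfies
$$Y'\ge cB\hat D-CB\|w\|^2-C\min\{1,|Y|\}.\tag{5.11}$$

We now show that the slack follows a definable function of the objective gap.

**Proposition 5.1.** *Let $q\ge1/2$. For small $a>0$, put $h_a=Br^{-a}$ if $q>1/2$, and $h_a=as$ if $q=1/2$. There is a definable function $\kappa$, with $0<\kappa(r)\le r$, such that for every small $a>0$ the path eventually satisfies $|Y|\le h_a$.*

**Proof.** Let $A=\max\{1,\|w\|^4,\|\eta\|^2,r^{-\alpha/2}g\}$ be the *size* of a state. Let $M(r,e)$ be the infimum of the sizes of states with given $(r,e)$. For small $r$ there are definable functions $0=\kappa_0<\kappa_1<\dots<\kappa_J=r$ such that $M(r,\cdot)$ is monotone, in a fixed sense, between consecutive ones. Call the endpoint toward which $M$ does not increase the *anchor* of this cell. If a state in the cell has size $A$, then $M\le A$ between $e$ and the anchor. Put $Y_j=\log(e/\kappa_j)$, with $Y_0=\infty$.

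We first claim that for each small $a$ there is $a'>0$ with the following property. If $r$ is small, $\kappa_j$ is the anchor, and $|Y_j|\ge h_a/2$, then
$$BA\ge r^{-a'}\min\{1,|Y_j|\}.\tag{5.12}$$
To prove this, choose definably for each $(r,e)$ a state of size at most $2M(r,e)$. We use (5.6) with $r$ fixed.

Let $q>1/2$. Between $e$ and the anchor take an interval $[e_-,e_+]$ with $c\min\{1,|Y_j|\}\le e_+/e_--1\le1$, parametrized linearly by $[0,1]$. By Lemma 3.1(ii), at some parameter value the derivatives of all $g_i$ and all coordinates of $w$ are bounded by a uniform multiple of their absolute values. Then (5.6) gives
$$\min\{1,|Y_j|\}/B\le C(A^{3/4}+r^{\alpha/2}A).$$
The left side is at least $r^{-a}/2$, and (5.12) follows.

Let $q=1/2$. Fix $A$, let $r$ be small, and consider an interval on which $M\le A$. On half of each linearly parametrized subinterval $[e_-,2e_-]$, the right side of (5.6) is at most $Cr^{\alpha/2}A\le1/4$ in absolute value, by Lemma 3.1(ii). So $\int\|dw\|\ge cA^{-1/2}$ on the subinterval. The integral over the whole interval is at most $CA^{1/4}$. The ratio of the endpoints of the interval is therefore bounded in terms of $A$. The upper limit, as $r\to0$, of the supremum of these ratios is definable in $A$, so it is bounded by a power of $A$. By Lemma 3.1(i), for $A=r^{-a'}$ with $a'$ small, every such ratio is below $r^{-a/2}$. This proves (5.12).

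Now suppose that at some late time the path has $|Y_i|\ge h_a/2$ for all $i$. Then (5.12) holds for some $j\ge1$ depending only on the cell; if the anchor is $\kappa_0$, we may take $j=1$. In particular $A\ge r^{-a'}$. Since $\|w\|\le r^{-o(1)}$, (5.7) gives $\hat D\ge cA$. By (5.11), in a tracking step every $i\ge1$ satisfies
$$Y_i'\ge cr^{-a'}\min\{1,|Y_j|\}-C\min\{1,|Y_i|\}.\tag{5.13}$$
In a centering step, $e$ increases and $Y_i'\ge1/2$, because $\kappa_i\le r$ implies $N_0\ge1$.

Suppose that, for some $a$, eventually $|Y_i|\ge h_a$ for all $i$. Since $e<r$, the path stays in one cell, and $Y_j'\ge\min\{1/2,2|Y_j|\}$. If $Y_j<0$, this gives $|Y_j|=O(r^2)$, contrary to $|Y_j|\ge h_a\ge r$. If $Y_j>0$, then eventually $Y_j\ge1$, and (5.13) shows that $e$ increases in tracking steps too. This contradicts $e\to0$. Hence some index $i\ge1$ satisfies, for every small $a$, $|Y_i|<h_a$ at arbitrarily late times. Take $\kappa=\kappa_i$.

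For sufficiently small $a$, each $|\log(\kappa_j/\kappa)|$ is either $o(h_a)$ or eventually at least $2h_a$. So $|Y|=h_a$ implies $|Y_j|\ge h_a/2$ for all $j$. The estimates above then give $Y'>|h_a'|$ in both kinds of step. The two curves $Y=\pm h_a$ can thus be crossed only upward. Since the path lies between them at arbitrarily late times, it eventually stays there. Q.E.D.

## 6. Convergence of the secants

Take $\kappa$ from Proposition 5.1 if $q\ge1/2$, and $\kappa=1$ if $q<1/2$. Define
$$E=-\frac YB-\frac q2\|w\|^2,\qquad T=\frac{N+(2q-1)Y}B,\qquad\Gamma=\begin{cases}0,&q\ge1/2,\\-Y/B,&q<1/2.\end{cases}$$
If $q\ge1/2$, then $T\ge1/(2B)$ and $|E|+|Y|/B\le r^{-o(1)}$. If $q<1/2$, then $T=(1-2q)\Gamma\ge0$. In all cases,
$$E'=-\frac{Y'-N}B-T-qw^Tw'.\tag{6.1}$$
We verify the hypotheses of Theorem 4.1 for $(w,E)$.

In a centering step, (5.5) and (5.9) give
$$E'\le-0.48\phi\|\hat d\|^2-q\phi\,w^T\hat d-q^2\|w\|^2-T.$$
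Since $\phi\le1.7<4\cdot0.48$, it follows that
$$E'\le-c(\|w'\|^2+\|w\|^2)-T.\tag{6.2}$$

Let $\delta>0$ be small. Call a tracking step *regular* if $\hat D\le r^{-\delta}$ somewhere in it. Then $\hat D\le2r^{-\delta}$ throughout the step. In a tracking step that is not regular, (5.7) and (5.8) give $\hat\tau-T=-(1-2q)\Gamma+o(\hat D)$. By (5.10) and (6.1), such a step satisfies
$$E'\le-c(\hat D+\Gamma)\le-c(1+\|w'\|^2+\|w\|^2+|E|).\tag{6.3}$$

It remains to treat regular steps. Call a quantity *negligible* if it is $O(r^{\delta_1-C\delta})$, with $\delta_1>0$ and $C$ independent of $\delta$. We write $\approx$ and $\lesssim$ for equality and inequality up to negligible terms. In the end we fix $\delta$ so small that all these terms are bounded by a positive power of $r$. In a regular step, $w'\approx\hat d+qw$ and $g\le r^{\alpha/4}$.

Apply Lemma 3.2(ii) to (5.6), with $t=r$, on the states with $g\le r^{\alpha/4}$. The first term of (5.6) is handled as follows.

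- If $q>1/2$, restrict to $|Y|\le1$ and write it as $d(Y/B)-T\,ds$.
- If $q=1/2$, write it as $d\varkappa/\varkappa-T\,ds$. On the path, $\varkappa=r^{o(1)}$.
- If $q<1/2$, move it to the right side. It contributes $r^{1-2q}$ to the quantity $G$ of Lemma 3.2.

We obtain a limit set $\Lambda_0$ on which, respectively,
$$d(Y/B)+\eta^Tdw=0,\qquad d\varkappa/\varkappa+\eta^Tdw=0,\qquad\eta^Tdw=0.\tag{6.4}$$
In regular steps, the variables appearing here are at negligible distance from $\Lambda_0$, and
$$\hat\tau-q\eta^Tw-T\approx-(1-2q)\Gamma.\tag{6.5}$$

The linearization errors can be as large as the decrease of $E$. The next lemma shows that their leading parts cancel.

**Lemma 6.1.** *In regular steps, (4.3) and (4.4) hold up to negligible terms.*

**Proof.** Put $Q=\nabla^2f_{\lambda^k}(0)$ and $Q^+=\nabla^2f_{\lambda^{k+1}}(0)$. Both have norm at most $1/2$. By (2.2) and Taylor's theorem,
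$$\eta\approx-\hat d+\theta Q\hat d,\qquad2R_k/U^2\approx\hat d^TQ^+\hat d.$$
Combining (5.10), (6.1) and (6.5), we obtain
$$E'\approx-\|w'\|^2-\hat G-(1-2q)\Gamma+\theta\Xi,\qquad\Xi=qw^TQ\hat d+\hat d^TQ^+\hat d.\tag{6.6}$$

Put $\omega=\varepsilon_k/r^{2q}$ and $\pi=\hat\tau\varepsilon_k/r=\tau_k\varepsilon_k/(eB)$. By (5.8), $\pi\approx N\omega$. By Lemma 5.1, $\omega\le C\|w\|^2$, and $\omega\approx0$ if $q\le1/2$. If $q>1/2$, then $e\sim\kappa$, so $\omega\asymp r^{N_0-2q}$, and $N_0\ge2q$ because $\|w\|\le r^{-o(1)}$. Therefore
$$\text{either}\quad\omega\approx0,\qquad\text{or}\quad N_0=2q,\ \ \omega\asymp1,\ \ \|w\|\ge c.\tag{6.7}$$
In both cases $\pi\approx2q\omega$.

Let $Z=\gamma_k+\gamma_{k+1}+\|d^{k-1}\|^2+\|d^k\|^2$. Then $Z\le Cr^{-\alpha/2}D_k$, so $Z/(eB)$ and $Z/r^{2q}$ are negligible. By (5.1) and (5.2), for $i\in I$,
$$\nabla f_i(x^k)^Td^k=\tau_k\varepsilon_k+z_i^{k-1}-z_i^k+O(Z).$$
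Sum these equations with the weights $\bar\lambda^k$ of Lemma 5.1(iii), and then with the weights $\bar\lambda^{k+1}$. In the first sum the slack terms are $O(Z)$. In the second they are at least $-\gamma_{k+1}$. The weighted gradients vanish at $0$, so Taylor expansion and division by $eB=Ur^q$ give
$$w^TQ\hat d\approx2q\omega,\qquad2q\omega\lesssim w^TQ^+\hat d.$$
Summing (5.1) with weights $\bar\lambda^{k+1}$ and dividing by $r^{2q}$ gives, in the same way,
$$w^TQ^+w\approx-2\omega.$$
For $\nu\in[0,2q]$, write
$$\hat d^TQ^+\hat d=(\hat d+\nu w)^TQ^+(\hat d+\nu w)-2\nu w^TQ^+\hat d-\nu^2w^TQ^+w.$$
The three estimates yield
$$\Xi\lesssim\tfrac12\|\hat d+\nu w\|^2+2\omega(\nu-q)^2.$$
The choice $\nu=q$ in (6.6) gives (4.3). If $\|w'\|\le q\|w\|$, choose $\nu=q-w^Tw'/\|w\|^2$. Then $\hat d+\nu w\approx w'_\perp$. By (6.7), the term $2\omega(\nu-q)^2$ is negligible or at most $C\min\{\|w\|,\|w\|^{-1}\}\|w'\|^2$. This gives (4.4). Q.E.D.

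When $q=1/2$, the energy contains a logarithm. The next lemma lets us restrict that logarithm to a compact interval, where it is definable.

**Lemma 6.2.** *If $q=1/2$, then $w$ and $Y$ are bounded.*

**Proof.** We first show that $\|\eta-w/2\|\ge(1+\|w\|)/4$ on $\Lambda_0$ when $\|w\|+\varkappa+1/\varkappa$ is large. Otherwise there is a definable curve in $\Lambda_0$, with parameter $t\to0$, on which this sum tends to infinity and the inequality fails. By (6.4), $t\,\eta^Tdw/dt=-t\,d(\log\varkappa)/dt$, which has a finite limit.

If $\|w\|\to\infty$, then $t\,dw/dt=-lw+o(\|w\|)$ with $l>0$, while $\eta^Tw\ge\|w\|^2/5$ and $\|\eta\|\le\|w\|$. The limit is then infinite, a contradiction. If $w$ is bounded, the limit is zero, so $\varkappa$ has a positive finite limit. This is also a contradiction.

A regular step has $s$-length $O(r^\alpha)$, so $w$, $\hat d$ and $Y$ change negligibly during it. At $\theta=0$ we have $\eta-w/2\approx-w'$. Hence $\|w'\|\ge c(1+\|w\|)$ in regular steps whenever $(w,Y)$ lies outside a fixed compact set $\mathcal K$. By Lemma 6.1, (6.2) and (6.3), in every kind of step
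$$E'\le-c(1+\|w\|^2+\|w'\|^2)\quad\text{outside }\mathcal K.\tag{6.8}$$
These estimates also show that $E'$ has an integrable upper bound.

Suppose $E\to-\infty$. Then (6.8) eventually holds at all times, so $-E\ge cs$. Since $Y=o(s)$, we get $\|w\|^2\ge-E$. Then (6.8) makes $-E$ grow exponentially, contrary to $|E|\le r^{-o(1)}$. So $E$ is bounded. By (6.8), the time spent outside $\mathcal K$ and the length travelled there by $w$ are finite. Thus $w$ is bounded, and so is $Y$. Q.E.D.

**Theorem 6.1.** *Assume (A1)-(A3), and suppose that the limit $x^*$ of $\{x^k\}$ is not a KKT point. Put $p^k=(x^k-x^*)/\|x^k-x^*\|$ and $r_k=f_0(x^k)-f_0(x^*)$. Then the following statements hold.*

*(a) $\sum_k\|p^{k+1}-p^k\|<\infty$. In particular, the secants converge.*

*(b) $\sum_{j\ge k}\|x^{j+1}-x^j\|\big/\|x^k-x^*\|\to1$.*

*(c) The limit $q=\lim\log\|x^k-x^*\|/\log r_k$ exists and lies in $(0,1]$. If $q\ge1/2$, then $k^\gamma r_k$ has a positive finite limit for some $\gamma>0$.*

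*(d) $\sum_k\|x^k-x^*\|=\infty$.*

**Proof.** Map $\Lambda_0$ to triples $(w,E,\zeta)$ as follows. Put $\zeta=\eta-qw$. Use the formula defining $E$ if $q\ge1/2$, and put $E=-q\|w\|^2/2$ if $q<1/2$. When $q=1/2$, restrict $\varkappa$ to a sufficiently large compact interval, as Lemma 6.2 permits. By (6.4), the image is a gradient set.

At the start of a regular step, $\eta-qw\approx-w'$. The step has $s$-length $O(r^\alpha)$, so $w$ and $w'$ change negligibly during it. If $q\ge1/2$, so does $E$, by (6.6). Together with Lemma 6.1, this proves (S) in regular steps, with $\psi$ a small positive power of $r$.

In the other tracking steps, (6.3) gives (F). In centering steps, (6.2) gives (F) because $|E|\le C(\|w\|^2+T)$. Indeed, this bound follows from $T\ge1/(2B)$ if $q>1/2$, from Lemma 6.2 if $q=1/2$, and from $E=\Gamma-q\|w\|^2/2$ if $q<1/2$.

The second condition in (4.1) was noted above for $q\ge1/2$. For $q<1/2$, it holds because $E\ge-q\|w\|^2/2$ and $E$ is bounded above by (F) and (4.3). Theorem 4.1 therefore applies.

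Since $x/\|x\|=w/\|w\|$, part (a) follows. By (4.5), $\log\|w\|=o(s)$, which gives the limit in (c). It also gives $\|x(s+h)\|\le C\exp(-qh/2)\|x(s)\|$ for $h\ge0$. From $x'=r^q(w'-qw)$ we obtain
$$\|x(s)\|\le\int_s^\infty\|x'\|\le\|x(s)\|+2\int_s^\infty\|x\|\frac{\|w'\|}{\|w\|}=(1+o(1))\|x(s)\|.$$
This is (b). Finite secant length and (4.5) are preserved by invertible linear maps, so these arguments also apply in the original coordinates.

Let $q\ge1/2$. Then $Y$ converges. For $q>1/2$ this follows from Proposition 5.1, and for $q=1/2$ it holds because $E$ and $\|w\|$ have finite limits. Hence $e\sim ar^{N_0}$ with $a>0$, and $N_0\ge1+\alpha$ by Lemma 5.1. By (6.2), centering steps occupy a subset of $[s,s+1]$ of measure at most $CB(E(s)-E(s+1)+\psi(s))$, which tends to zero. Thus $\phi$ is bounded, and tends to $1$ outside these subsets. The iteration time has derivative $\phi r/e$ with respect to $s$. Integration gives
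$$k\sim\frac{r_k^{1-N_0}}{a(N_0-1)},$$
which proves (c) with $\gamma=1/(N_0-1)$.

Finally, $b_k\to0$, while $b_{k+1}\ge(1-C\|x^k\|)b_k$ by (2.3) and Lemma 5.1(i). This proves (d). Q.E.D.

The condition $q\ge1/2$ holds, in particular, when $f_0$ has quadratic growth on $X$ at $x^*$. The following example shows that $q$ is not determined by the degrees of the data, and that irrational powers are needed even for polynomial problems.

**Example 6.1.** Let $1/2<a<1$ and consider
$$\min\ x_2\quad\text{s.t.}\quad f_1(x):=x_2^2\big(\tfrac a2x_1^2-x_2\big)\le0.$$
The origin is a nonisolated minimizer and is not a KKT point. Let $H$ be the identity and $c_0=c_1=1$. The inequalities in (A3) hold on a small ball about the origin.

Start with $x_1\ne0$, $x_2>0$ and $h=x_2+x_1^2/x_2$ small. Here $\partial f_1/\partial x_2<0$, which forces $u_0>0$ and $d_2=-\varepsilon$. From (2.1) and (2.2), $u_0=O(x_2^2)$ and $\varepsilon=x_2^3(1+O(h))$. A step therefore multiplies $x_1$ by $1-ax_2^2(1+O(h))$ and $x_2$ by $1-x_2^2(1+O(h))$. Since $2a>1$, $h$ decreases at least as fast as a positive power of $x_2$. Hence
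$$x_2^k\sim(2k)^{-1/2},\qquad|x_1^k|\sim C(x_2^k)^a.$$
Thus $q=a$, and the limiting direction $(\pm1,0)^T$ is orthogonal to the gradient of the objective.

**Remark 6.1.** The absence of a KKT multiplier enters through Lemma 5.1, which makes the tracking steps short on the time scale $s$. At a KKT point the objective gap may decrease linearly, and this argument does not apply. We do not settle questions (I) and (II) for KKT limits, for varying $H_k$, or for weights that violate (A3).
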